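# Exact DISCO analysis: Randomized similar tests with no loss of local asymptotic power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal theory $F$ test for one effect has exact size whatever the other effects may be. The permutation test of distance components (DISCO) analysis carries this guarantee only for the hypothesis that all distributions are equal. We show that auxiliary randomization can replace permutation symmetry. We construct a randomized function of $n$ vectors with a known bound that is exactly standard normal for every martingale difference sequence. For centered i.i.d. vectors with unknown nonsingular covariance, it is within $O(n^{-1/2}\log n)$ of the standardized sum in $L^2$. For independent random samples, it yields $p$-values that are exactly uniform under any hypothesis that contrasts of distribution functions vanish, including no interaction, and under the hypothesis that distributions differ only in location. The tests are consistent against all fixed alternatives. Under moment and nondegeneracy conditions, and a smoothness condition in the location problem, they have the local asymptotic power of the DISCO ratio calibrated by its true null distribution. For an arbitrary hypothesis, we also characterize the asymptotically linear tests that can be made exact.

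## 1. Introduction

In a factorial design with $K$ cells, classical analysis of variance tests hypotheses $C\mu=0$, where $\mu$ is the vector of cell means and $C$ is a matrix of contrasts. With normal homoscedastic errors the $F$ test is *similar*: its rejection probability equals the nominal level at every point of the hypothesis. An interaction can therefore be tested exactly when main effects are present.

Rizzo and Székely (2010) extended the ANOVA table to arbitrary distributions $F_1,\dots,F_K$ on $\mathbb R^p$ by replacing squared distances with distances raised to a power $\alpha\in(0,2)$. Two hypotheses arise from their DISCO analysis. A line of the factorial table corresponds to a hypothesis of Akritas and Arnold (1994),
$$
H_0:\ C\mathbf F=0,\qquad \mathbf F=(F_1,\dots,F_K)^T. \tag{1.1}
$$
For instance, no interaction in a $2\times2$ design means $F_{11}-F_{12}-F_{21}+F_{22}=0$. Their decomposition of residuals corresponds to
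$$
H_0:\ F_1,\dots,F_K\ \text{are translates of one distribution}. \tag{1.2}
$$
Neither hypothesis makes the observations or the residuals exchangeable, so the usual justification of a permutation test does not apply. Indeed, permuting residuals can reject a true hypothesis (1.2) with limiting probability arbitrarily close to one (Example 1).

We ask whether a test can be similar in finite samples, for all nuisance distributions, without losing asymptotic power. We show that it can, if randomization is allowed. The main step is an exact counterpart of the central limit theorem. A standardized sum of bounded centered vectors can be perturbed by $O(n^{-1/2}\log n)$ so that it becomes exactly normal, by a rule that does not depend on the distribution of the vectors.

Under the conditions stated below, the resulting $p$-value differs by $o_P(1)$ from the one that would be reported if the null distribution were known. The same method gives a similar test for the nonparametric Behrens–Fisher problem. These equivalences are pointwise in the null distribution, with $p$ and $K$ fixed.

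Similar tests in parametric families are treated by Linnik (1968), and the difficulty of permutation tests for interaction by Anderson and ter Braak (2003). Earlier nonparametric methods relax either exactness or efficiency.

- Studentized permutation and quasi-randomization tests are asymptotically valid, with a finite-sample guarantee on a symmetric subhypothesis (Chung and Romano, 2013; Pauly, Brunner and Konietschke, 2015; Dobler et al., 2026).
- For a bounded mean, Romano and Wolf (2000) and Austern and Mackey (2022) obtain efficient procedures that are conservative in finite samples.
- For (1.2), the test of Ding, Feller and Miratrix (2016) is conservative, and that of Chung and Olivares (2021) is asymptotic.
- Reduction to binary variables (Schlag, 2008) or to subgroups of fixed size (Moses, 1963) gives exact tests, but in general discards a fixed fraction of the information.

To our knowledge, similarity together with full local power has not been obtained for these problems.

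Our recursion is a linear-tilt version of stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Eldan, Mikulincer and Zhai (2020) use localization driven by Brownian motion to couple a sum of known law with a normal vector. Here the data drive the localization, which is why their law need not be known. Linear bets on bounded observations are also the basis of the work of Shafer and Vovk (2001) and Waudby-Smith and Ramdas (2024).

The exact pivot is constructed in Section 2, and tests of general hypotheses follow in Section 3. Section 4 treats (1.1) and (1.2). Implementation and examples are discussed in Section 5.

## 2. Exact normal pivots

A *randomized statistic* is a function of the data and of independent auxiliary variables of known law. We write $\|\cdot\|_F$ for the Frobenius norm and $\lesssim$ for inequality up to an absolute constant.

### 2.1. The basic recursion

Let $Y_1,\dots,Y_n\in\mathbb R^d$ satisfy $\|Y_t\|\le b$, where $b\ge1$ is known, and let $Y_+=\sum_tY_t$. Let $\chi$ be the nearest-point projection onto the ball of radius $1/(2b)$ centered at the origin. Put
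$$
n_0=\lceil112\,db^2\rceil,\qquad L=\max(n-n_0,0),\qquad r_t=n-t+1 .
$$
Start from the density $\pi_0$ of $N(0,nI_d)$. For $t=1,\dots,L$ define
$$
a_t(z)=\chi\Big(\frac{z-\mu_t}{r_t}\Big),\qquad
\pi_t(z)=\pi_{t-1}(z)\{1+a_t(z)\cdot Y_t\}, \tag{2.1}
$$
where $\mu_t$ is the solution of
$$
\int a_t(z)\pi_{t-1}(z)\,dz=0. \tag{2.2}
$$

This solution exists and is unique. Indeed, $\chi$ is the gradient of a convex Huber function $H$, and $\mu\mapsto\int H((z-\mu)/r_t)\pi_{t-1}(z)\,dz$ is coercive and strictly convex because $\pi_{t-1}>0$. Thus $a_t$ depends measurably on $Y_1,\dots,Y_{t-1}$ only. The last factor in (2.1) lies in $[1/2,3/2]$, so by (2.2) each $\pi_t$ is a probability density.

Finally, draw $\zeta$ from $\pi_L$.

**Proposition 1.** *The following statements hold:*

(i) *If $E[Y_t\mid Y_1,\dots,Y_{t-1}]=0$ for every $t$, then $\zeta\sim N(0,nI_d)$.*

(ii) *If the $Y_t$ are i.i.d. with mean zero and a covariance matrix $\Lambda$ whose eigenvalues lie in $[1/2,2]$, then*
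$$
E\|\zeta-Y_+\|^2\lesssim d^2b^2\log(n+1)+n\|\Lambda-I_d\|_F^2 .
$$

The proof is in the Appendix. To motivate (2.1), suppose that the $Y_t$ were standard normal. Apart from the truncation, (2.1) is then the update of the conditional density of $Y_+$, linearized in $Y_t$. Linearity gives (i), and (ii) shows that linearization costs little.

### 2.2. Unknown covariance

**Theorem 1.** *For all integers $n,d\ge1$ and all $B>0$, there is a randomized statistic $Z$ of vectors $Y_1,\dots,Y_n\in\mathbb R^d$ with $\|Y_t\|\le B$, such that the following statements hold:*

(i) *$Z\sim N(0,I_d)$ whenever $E[Y_t\mid Y_1,\dots,Y_{t-1}]=0$ for every $t$.*

(ii) *If the $Y_t$ are i.i.d. with mean zero and a covariance matrix $\Sigma$ whose eigenvalues are at least $\sigma^2>0$, then*
$$
E\big\|Z-n^{-1/2}\Sigma^{-1/2}Y_+\big\|^2\lesssim d\Big(\frac B\sigma\Big)^4\frac{\log^2(n+1)}{n}. \tag{2.3}
$$

*The definition of $Z$ does not involve $\Sigma$ or $\sigma$.*

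*Proof.* We may take $B=1$. Let $I_0=\{1\}$ and $I_j=\{t\le n:2^{j-1}<t\le2^j\}$ for $j\ge1$, keeping only the nonempty sets. Put $\hat\Sigma_j=2^{1-j}\sum_{t\le2^{j-1}}Y_tY_t^T$.

If $j=0$ or $\hat\Sigma_j$ is singular, draw $\zeta_j$ independently from $N(0,|I_j|I_d)$. Otherwise obtain $\zeta_j$ by applying the recursion to $\hat\Sigma_j^{-1/2}Y_t$, $t\in I_j$, with $b=\lambda_{\min}(\hat\Sigma_j)^{-1/2}$. Set $Z=n^{-1/2}\sum_j\zeta_j$.

By Proposition 1(i), $\zeta_j$ is $N(0,|I_j|I_d)$ conditionally on all earlier data and draws. This proves (i).

For (ii), the errors $\Delta_j=\zeta_j-\Sigma^{-1/2}\sum_{t\in I_j}Y_t$ have conditional mean zero, so they are orthogonal. We have $E\|\Delta_0\|^2=2d$. For $j\ge1$ let $\delta_j=\|\hat\Sigma_j-\Sigma\|_F$, and note that $|I_j|E\delta_j^2\le1$.

The conditional second moment of $\Delta_j$ is always at most $4d|I_j|$. By Markov's inequality, the event $\delta_j>\sigma^2/2$ therefore contributes at most $16d\sigma^{-4}$ to $E\|\Delta_j\|^2$.

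On the complementary event, $b^2\le2/\sigma^2$ and $\Lambda=\hat\Sigma_j^{-1/2}\Sigma\hat\Sigma_j^{-1/2}$ has eigenvalues in $[2/3,2]$. Since $\|\hat\Sigma_j^{1/2}-\Sigma^{1/2}\|_F\le\delta_j/\sigma$, we also have
$$
\|\Lambda-I_d\|_F\le\frac{2\delta_j}{\sigma^2},\qquad
\big\|(\hat\Sigma_j^{-1/2}-\Sigma^{-1/2})\Sigma^{1/2}\big\|_F\le\frac{\sqrt2\,\delta_j}{\sigma^2}.
$$
Proposition 1(ii) now gives $E\|\Delta_j\|^2\lesssim d^2\sigma^{-2}\log(n+1)+d\sigma^{-4}$. Use $d\sigma^2\le\operatorname{tr}\Sigma\le1$, and sum over the $O(\log(n+1))$ values of $j$. ∎

*Remark 1.* The order in $n$ of (2.3) is optimal up to the logarithmic factor. For random signs, $n^{-1/2}Y_+$ lies on a lattice of span $2n^{-1/2}$. The mean squared distance of a standard normal variable from this lattice is of order $1/n$.

## 3. Exact hypothesis tests

### 3.1. Null kernels

Consider $K$ independent random samples $X_{j1},\dots,X_{jn_j}$ from $F_j$. The sizes $n_j=n_j(N)$ have sum $N$, and throughout we assume that $n_j/N\to\rho_j>0$. A hypothesis is any set $\mathcal P$ of $K$-tuples $\mathbf F$. A randomized $p$-value is *exact* if it is uniform on $(0,1)$ for every $N$ and every $\mathbf F\in\mathcal P$.

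For $g=(g_1,\dots,g_K)$, with $g_j$ centered and square integrable under $F_j$, write
$$
\mathbb G_Ng=\sqrt N\sum_{j=1}^K\frac1{n_j}\sum_{i=1}^{n_j}g_j(X_{ji}),\qquad
\|g\|^2=\sum_{j=1}^K\frac1{\rho_j}\int g_j^2\,dF_j .
$$

A *null kernel* is a bounded measurable function $h$ of finitely many observations from each sample, such that $E_{\mathbf F}h=0$ for all $\mathbf F\in\mathcal P$. Its *influence function* at $\mathbf F\in\mathcal P$ is $\dot h=(\dot h_1,\dots,\dot h_K)$, where
$$
\dot h_j(x)=\sum_iE_{\mathbf F}[h\mid X_{ji}=x].
$$
The sum runs over the arguments taken from sample $j$. For a family $\mathcal H$ of null kernels, let $\mathcal N_{\mathcal H}(\mathbf F)$ be the closed linear span of their influence functions.

A sequence of real statistics $T_N$ is called *$\mathcal H$-regular at $\mathbf F$* if, under $\mathbf F$,
$$
T_N=q(\mathbb G_Ng)+o_P(1) \tag{3.1}
$$
and the following conditions hold:

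- the $g_j$ are centered, square integrable functions with values in a real separable Hilbert space $\mathcal L$;
- $\langle g,e\rangle\in\mathcal N_{\mathcal H}(\mathbf F)$ for every $e\in\mathcal L$;
- $q:\mathcal L\to\mathbb R$ is continuous, and the limit law of $T_N$ has a continuous distribution function $G_{\mathbf F}$.

Both $g$ and $q$ may depend on $\mathbf F$. We call $1-G_{\mathbf F}(T_N)$ the *oracle $p$-value*. By Pólya's theorem it differs by $o(1)$ from the $p$-value computed from the true finite-sample law of $T_N$.

### 3.2. Exact calibration

**Theorem 2.** *Let $\mathcal H$ be a countable family of null kernels for $\mathcal P$, and let $T_N$ be any sequence of real statistics. There are randomized $p$-values $\hat p_N$ such that the following statements hold:*

(i) *$\hat p_N$ is exact.*

(ii) *At every $\mathbf F\in\mathcal P$ at which $T_N$ is $\mathcal H$-regular,*
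$$
\hat p_N-\{1-G_{\mathbf F}(T_N)\}\longrightarrow0 \tag{3.2}
$$
*in probability, both under $\mathbf F$ and under every contiguous sequence of alternatives.*

(iii) *$\hat p_N\to0$ in probability under every fixed $\mathbf F$ such that $E_{\mathbf F}h\ne0$ for some $h\in\mathcal H$.*

*Proof.* A logistic transformation allows us to assume that $T_N$ and $q$ take values in $[0,1]$. Enumerate the kernels as $h_1,h_2,\dots$, with repetitions if necessary, and scale them so that $|h_k|\le1$. Write $\Gamma_N=(\mathbb G_N\dot h_k)_{k\ge1}$.

Fix Lipschitz functions $f_1,f_2,\dots$ of a real sequence, with values in $[0,1]$, where $f_l$ depends only on the first $l$ coordinates. Choose them so that, for each $k$, every continuous function from $\mathbb R^k$ to $[0,1]$ is a locally uniform limit of members that depend only on the first $k$ coordinates.

*Construction.* Fix an integer $d$, to be chosen later, and let $m=\lfloor N^{1/4}\rfloor$. Divide the data into as many disjoint blocks as possible, each containing $n_j(m)$ observations from sample $j$. Call the first $m$ blocks the *pilot*, the next $m$ the *reserve*, and the remaining $n$ the *main* blocks. Then $nm/N\to1$.

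In each block compute $V=\sqrt m\,(U_1,\dots,U_d)$, where $U_k$ is the $U$-statistic with kernel $h_k$.

The pilot is used as in subsampling (Politis and Romano, 1994). Let $\hat\Sigma$ be the pilot average of $VV^T$. Let $\hat R_l$ be the pilot average of $|T_m-f_l(V)|$, and let $\hat l$ minimize $\hat R_l$ over $l\le d$.

In main block $t$ put $Y_t=V_t+\eta_t/\log N$, where $\eta_t$ consists of $d$ independent random signs. Apply Theorem 1 with $B=2\sqrt{dm}$ to obtain $Z$, and set
$$
V^*=\hat\Sigma^{1/2}Z,\qquad T^*=f_{\hat l}(V^*).
$$
Under any $\mathbf F\in\mathcal P$, the conditional law of $V^*$ given the pilot is exactly $N(0,\hat\Sigma)$. Hence the conditional law $\hat G$ of $T^*$ is known. With an independent uniform variable $U$, put
$$
p''=\hat G\big((T^*,1]\big)+U\,\hat G(\{T^*\}).
$$

Next select the $k\le d$ for which the pilot average of $U_k$ is largest in absolute value, and let $s\in\{-1,1\}$ be its sign. For each reserve block draw a Bernoulli variable with success probability $(1+sU_k)/2$. Let $p'$ be the randomized upper-tail $p$-value of their sum under the Binomial$(m,1/2)$ law. Define
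$$
\hat p_N=\begin{cases}p',&p'\le1/m,\\ 1/m+(1-1/m)p'',&p'>1/m.\end{cases}
$$
If $N$ is too small for this construction, let $\hat p_N=U$.

*Exactness.* Under $\mathcal P$, conditionally on the pilot, $p'$ and $p''$ are independent and uniform. This proves (i) for any choice of $d$.

*Choice of $d$.* For now keep $d$ fixed. All limits in this step are uniform over $\mathbf F\in\mathcal P$ and concern the first $d$ coordinates.

By the Hoeffding decomposition (van der Vaart, 1998, Chapter 12), $E\|V-\Gamma_m\|^2=O(1/m)$. Also, $\Gamma_m$ has bounded fourth moments. It follows that $\operatorname{Cov}(Y_t)$ is bounded and that $\hat\Sigma-\operatorname{Cov}(Y_t)\to0$ in $L^1$.

Let $\Gamma'_N$ be $n^{-1/2}$ times the sum of the copies of $\Gamma_m$ from the main blocks. It is independent of the pilot. We have $\Gamma'_N-\Gamma_N\to0$ in $L^2$, because the fraction of omitted observations tends to zero and the ratio of the weights on the others tends to one. Independence of the blocks also gives $n^{-1/2}Y_+-\Gamma_N'\to0$ in $L^2$.

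With $\sigma=1/\log N$, the bound (2.3) is $O(m^3N^{-1}\log^6N)$, which tends to zero. Therefore $V^*-\Gamma'_N\to0$ in probability.

Put $R_l=E|T_m-f_l(\Gamma_m)|$. Each of the following quantities tends to zero:
$$
\begin{gathered}
\sum_{l\le d}E|f_l(V^*)-f_l(\Gamma'_N)|,\qquad E\max_{l\le d}|\hat R_l-R_l|,\\
\max_{l,l'\le d}\Big|E|f_l(\Gamma'_N)-f_{l'}(\Gamma'_N)|-E|f_l(\Gamma_m)-f_{l'}(\Gamma_m)|\Big| .
\end{gathered} \tag{3.3}
$$
The first follows from the preceding paragraph. For the second, use $\operatorname{Var}\hat R_l\le1/m$ and the Lipschitz property. For the third, $\Gamma'_N$ and $\Gamma_m$ are sums of independent, centered, uniformly small vectors with asymptotically equal bounded covariances. The central limit theorem thus applies uniformly.

Now choose $d=d_N\le m$ tending to infinity so slowly that the blocks accommodate $h_1,\dots,h_d$ and the suprema over $\mathcal P$ of (3.3) still tend to zero. This choice does not depend on $\mathbf F$.

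*Equivalence.* Suppose that $T_N$ is regular at $\mathbf F$, and let $\varepsilon>0$. The function $g$ in (3.1) is an $L^2$ limit of finite sums $\sum_k\dot h_ke_k$ with $e_k\in\mathcal L$. By the Hilbert space central limit theorem and the continuity of $q$, there is an $l_0$ such that
$$
\limsup_NE|T_N-f_{l_0}(\Gamma_N)|\le\varepsilon .
$$
In particular $R_{l_0}\le\varepsilon+o(1)$, and (3.3) gives $ER_{\hat l}\le\varepsilon+o(1)$. Since $\hat l$ is independent of $\Gamma'_N$, another application of (3.3) yields
$$
E|T^*-f_{l_0}(\Gamma'_N)|\le ER_{\hat l}+R_{l_0}+o(1)\le2\varepsilon+o(1). \tag{3.4}
$$
As $\varepsilon$ is arbitrary, $E|T^*-T_N|\to0$.

Moreover, $f_{l_0}(\Gamma'_N)$ is independent of the pilot, and its law is within $\varepsilon+o(1)$ of $G_{\mathbf F}$ in Wasserstein distance $W_1$. By (3.4), $EW_1(\hat G,G_{\mathbf F})\to0$. Since $G_{\mathbf F}$ is continuous, the distribution functions converge uniformly in probability. Hence $p''-\{1-G_{\mathbf F}(T_N)\}\to0$. Also $\hat p_N-p''\to0$ in probability. This proves (3.2) under $\mathbf F$, and contiguity gives the rest of (ii).

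*Consistency.* Suppose that $E_{\mathbf F}h_{k_0}\neq0$. Since $d\le m$, Hoeffding's inequality shows that the pilot averages of $U_1,\dots,U_d$ converge uniformly to their means. With probability tending to one, the selected pair satisfies $sE_{\mathbf F}h_k\ge|E_{\mathbf F}h_{k_0}|/2$. The Bernoulli success probability then exceeds $1/2$ by a fixed amount, so $P(p'\le1/m)\to1$. This proves (iii). ∎

### 3.3. Which tests can be made exact

For asymptotically linear tests, the condition on influence functions is also necessary. Let $\mathcal N(\mathbf F)$ be the closed span of the influence functions of *all* null kernels. Let $z_\gamma$ be the upper $\gamma$ point of $N(0,1)$.

**Theorem 3.** *Let $\mathbf F\in\mathcal P$ and $0<\gamma<1$, and let $g$ be real valued and centered with $\|g\|=1$. The following statements are equivalent:*

(i) *There are randomized tests $\psi_N$ with rejection probability exactly $\gamma$ throughout $\mathcal P$, such that $\psi_N-I\{\mathbb G_Ng>z_\gamma\}\to0$ in probability under $\mathbf F$.*

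(ii) *$g\in\mathcal N(\mathbf F)$.*

*Proof.* If (ii) holds, then $g\in\mathcal N_{\mathcal H}(\mathbf F)$ for some countable $\mathcal H$. Apply Theorem 2 to $T_N=\mathbb G_Ng$, and reject when $\hat p_N\le\gamma$.

Conversely, suppose that (i) holds. After averaging over the randomization, $h=\psi_N-\gamma$ is itself a null kernel. Let $s$ be orthogonal to $\mathcal N(\mathbf F)$, and put $s_j^{(N)}=n_js_j/(N\rho_j)$. Then
$$
E[h\,\mathbb G_Ns^{(N)}]=N^{-1/2}\langle\dot h,s\rangle=0 .
$$
We have $\mathbb G_Ns^{(N)}-\mathbb G_Ns\to0$ in $L^2$. By (i), the central limit theorem and uniform integrability, the left side converges to $(2\pi)^{-1/2}e^{-z_\gamma^2/2}\langle g,s\rangle$. Thus $g$ is orthogonal to every such $s$, which gives (ii). ∎

## 4. Exact DISCO tests

Fix $0<\alpha<2$. For samples $A_j,A_k$ in $\mathbb R^p$, let $g_\alpha(A_j,A_k)$ be the average of $\|x-y\|^\alpha$ over $x\in A_j$ and $y\in A_k$. Let $C$ be a $\nu\times K$ matrix of rank $\nu$ whose rows sum to zero. Define
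$$
M=C^T\{C\operatorname{diag}(1/n_j)C^T\}^{-1}C,\qquad
S_\alpha(C)=-\frac12\sum_{j,k}M_{jk}\,g_\alpha(A_j,A_k),
$$
and
$$
W_\alpha=\sum_j\frac{n_j}2g_\alpha(A_j,A_j),\qquad
F_\alpha(C)=\frac{S_\alpha(C)/\nu}{W_\alpha/(N-K)},
$$
with $F_\alpha(C)=0$ if $W_\alpha=0$. For $\nu=K-1$ this is the one-way ratio of Rizzo and Székely (2010). In a balanced design, the contrasts for an effect give the corresponding line of their full factorial table.

We use the identity
$$
\tfrac12\|x\|^\alpha=\int(1-\cos t\cdot x)\,w(t)\,dt,\qquad w(t)=c_{p,\alpha}\|t\|^{-p-\alpha},
$$
where $c_{p,\alpha}>0$ (Székely and Rizzo, 2005). If $\hat\varphi$ is the vector of empirical characteristic functions of the samples, it gives
$$
S_\alpha(C)=\int(\sqrt NC\hat\varphi)^*\{C\operatorname{diag}(N/n_j)C^T\}^{-1}(\sqrt NC\hat\varphi)\,w\,dt. \tag{4.1}
$$

### 4.1. Factorial designs

**Theorem 4.** *For hypothesis (1.1) there is a randomized $p$-value with the following properties:*

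(i) *It is exact, and it tends to zero in probability under every fixed alternative. No moment or continuity condition is needed.*

(ii) *Suppose that $\mathbf F$ satisfies (1.1), that all $F_j$ have finite moments of order $\alpha$, and that some $F_j$ belonging to a nonzero column of $C$ is nondegenerate. Then (3.2) holds for $T_N=F_\alpha(C)$, under $\mathbf F$ and under contiguous alternatives.*

*Proof.* Let $\mathcal H$ consist of the real and imaginary parts of $\sum_jc_je^{it\cdot X_{j1}}$, where $c$ is a row of $C$ and $t\in\mathbb Q^p$. Their means all vanish if and only if (1.1) holds. Thus Theorem 2 gives (i), and it remains to check regularity.

Regard $\mathcal L=L^2(w;\mathbb C^\nu)$ as a real Hilbert space. Let $C_j$ be column $j$ of $C$ and $\varphi_j$ the characteristic function of $F_j$. Put
$$
g_j(x)(t)=C_j\{e^{it\cdot x}-\varphi_j(t)\}.
$$
Then $E\|g_j\|_{\mathcal L}^2=\frac12\|C_j\|^2E\|X_{j1}-X_{j2}\|^\alpha<\infty$. Under (1.1), $\sqrt NC\hat\varphi=\mathbb G_Ng$.

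For rational $t$, the real coordinates of $g(\cdot)(t)$ are influence functions of members of $\mathcal H$. By continuity in $L^2$ they lie in $\mathcal N_{\mathcal H}(\mathbf F)$ for every $t$. Fubini's theorem shows that any function orthogonal to $\mathcal N_{\mathcal H}(\mathbf F)$ is orthogonal to every $\langle g,e\rangle$. Hence $\langle g,e\rangle\in\mathcal N_{\mathcal H}(\mathbf F)$.

Finally, $W_\alpha/(N-K)$ converges in probability to a positive constant. By (4.1), representation (3.1) holds with a continuous positive definite quadratic form $q$. The Gaussian limit of $\mathbb G_Ng$ is not zero, so the limit law of $T_N$ is continuous. ∎

### 4.2. Decomposition of residuals

Take $\nu=K-1$. Let $F_\alpha^{\rm res}$ be the one-way ratio computed from the residuals $X_{ji}-\bar X_j$.

**Theorem 5.** *For hypothesis (1.2) there is a randomized $p$-value with the following properties:*

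(i) *It is exact, and it tends to zero in probability under every fixed alternative. No moment or continuity condition is needed.*

(ii) *Suppose that $\mathbf F$ satisfies (1.2) and has finite second moments, and that the characteristic function $\varphi$ of the centered error satisfies*
$$
\int|\varphi(t)|^2\|t\|^{2-p-\alpha}\,dt<\infty. \tag{4.2}
$$
*Then (3.2) holds for $T_N=F_\alpha^{\rm res}$, under $\mathbf F$ and under contiguous alternatives.*

Condition (4.2) holds, for example, if the error has a square integrable density and $p+\alpha\ge2$.

*Proof.* Let $\mathcal H$ consist of the real and imaginary parts of
$$
\sum_jc_j\exp\Big(i\sum_{l=1}^{r+1}t_l\cdot X_{jl}\Big),\qquad r\ge1,\quad t_l\in\mathbb Q^p,\quad\sum_lt_l=0, \tag{4.3}
$$
where $c$ is a row of $C$. Each exponential is invariant under translation of its sample, so these are null kernels.

Suppose that all their means vanish. By continuity, $\prod_l\varphi_j(t_l)$ does not depend on $j$ whenever $\sum_l t_l=0$. The choices $(t,-t)$ and $(s,t,-s-t)$ show that $\varphi_j/\varphi_1$ has modulus one and is multiplicative near the origin. It therefore equals $e^{ia_j\cdot t}$ there, for some $a_j$. The choice $(t,-t/r,\dots,-t/r)$ with large $r$ then gives $\varphi_j(t)=e^{ia_j\cdot t}\varphi_1(t)$ for all $t$. Thus (1.2) holds, and Theorem 2 gives (i).

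For (ii), write $y=x-EX_{j1}$ and put
$$
g_j(x)(t)=C_j\{e^{it\cdot y}-\varphi(t)-i\varphi(t)\,t\cdot y\}.
$$
This is square integrable in $\mathcal L$ by (4.2). With frequencies $(t,-t/r,\dots,-t/r)$, component $j$ of the influence function of (4.3) is $c_j$ times
$$
\varphi(-t/r)^r\{e^{it\cdot y}-\varphi(t)\}
+\varphi(t)\varphi(-t/r)^{r-1}\,r\{e^{-it\cdot y/r}-\varphi(-t/r)\}.
$$
As $r\to\infty$, this converges in $L^2$ to $e^{it\cdot y}-\varphi(t)-i\varphi(t)t\cdot y$. As in Theorem 4, every $\langle g,e\rangle$ lies in $\mathcal N_{\mathcal H}(\mathbf F)$.

Let $\bar\epsilon_j$ and $\tilde\varphi_j$ be the mean and the empirical characteristic function of the errors in sample $j$. The empirical characteristic function of the residuals satisfies
$$
\hat\varphi_j-\varphi=e^{-it\cdot\bar\epsilon_j}(\tilde\varphi_j-\varphi)+\varphi\,(e^{-it\cdot\bar\epsilon_j}-1).
$$
The sequence $\sqrt N(\tilde\varphi_j-\varphi)$ is tight in $L^2(w)$. Multiplication by $e^{-it\cdot a}$ tends to the identity as $a\to0$, uniformly on compact subsets of $L^2(w)$. By (4.2) and dominated convergence,
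$$
\|\varphi\,(e^{-it\cdot a}-1+it\cdot a)\|_{L^2(w)}=o(\|a\|).
$$
Since $\bar\epsilon_j=O_P(N^{-1/2})$, we obtain $\sqrt NC\hat\varphi=\mathbb G_Ng+o_P(1)$. Centering leaves $W_\alpha$ unchanged, so (3.1) follows from (4.1).

It remains to exclude $g=0$. In that case $|\varphi(t)|^2\{1+(t\cdot y)^2\}=1$ for all $t$ and almost every error $y$. The error would be supported on $\{\pm y_0\}$ for some $y_0$. Then $\varphi(t)=\cos(t\cdot y_0)$, which contradicts (4.2). ∎

## 5. Implementation and examples

### 5.1. Randomization and tuning

Some randomization is unavoidable. Both hypotheses contain point masses, under which a nonrandomized test rejects with probability zero or one. Wherever (3.2) holds, the effect of the randomization on the $p$-value vanishes asymptotically.

If conservative size is acceptable, the randomization can be removed by the device used by Schlag (2008). Fix $0<\delta<1$, and reject when
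$$
P\{\hat p_N\le(1-\delta)\gamma\mid\text{data}\}\ge1-\delta .
$$
By Markov's inequality, this test has level at most $\gamma$ for every $N$. At regular points it agrees asymptotically with the oracle test of level $(1-\delta)\gamma$. Including a random shuffle of each sample in the randomization makes the decision independent of the order of the data.

The pivot of Theorem 1 is explicit. Theorem 2 is an existence result: its sequence $d_N$ may grow very slowly, and we make no claim about its power in small samples.

### 5.2. Examples

**Example 1 (Permuting residuals).** Take $K=2$ and $p=\alpha=1$, with Student errors on $k>2$ degrees of freedom. Let $\xi=E|X_{11}-X_{12}|$. By the proof of Theorem 5, the between component $S$ of the residuals converges in law to
$$
\|G-iJ\,t\varphi(t)\|_{L^2(w)}^2,
$$
where $G$ is Gaussian with $E\|G\|^2=\xi/2$, and $J\sim N(0,k/(k-2))$. As $k\downarrow2$, $\xi$ stays bounded and $\|t\varphi\|$ stays away from zero. The limit therefore tends to infinity in probability.

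The permutation mean of the between component is $(S+W_1)/(N-1)$, which converges in probability to $\xi/2$. The ratio increases with $S$ when $S+W_1$ is fixed. By Markov's inequality, the permutation $p$-value is at most $(S+W_1)/\{(N-1)S\}$. Thus, at any nominal level, the limiting rejection probability under (1.2) can be arbitrarily close to one. Both parts of Theorem 5 apply to all these error laws.

**Example 2 (The nonparametric Behrens–Fisher problem).** For two real samples, consider
$$
H_0:\ P(X_{11}<X_{21})+\tfrac12P(X_{11}=X_{21})=\tfrac12 .
$$
This hypothesis is defined by the single null kernel $h=\operatorname{sign}(X_{21}-X_{11})$. If $\|\dot h\|>0$, the absolute value of the statistic of Brunner and Munzel (2000) is $|\mathbb G_N\dot h|/\|\dot h\|+o_P(1)$. Theorem 2 gives a $p$-value that is exactly uniform on the whole hypothesis, including distributions of different shapes and distributions with ties. Whenever $\|\dot h\|>0$, it is asymptotically equal to their two-sided $p$-value.

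**Example 3 (An unbounded mean).** Let $\mathcal P$ consist of all laws on $\mathbb R$ with mean zero and finite variance. This class is dense in total variation, so a null kernel has mean zero under every law. Differentiating along $(1-\varepsilon)F+\varepsilon\delta_x$ gives $\dot h=0$. By Theorem 3, no similar test is asymptotically equivalent to the one-sided $t$ test. This agrees with Bahadur and Savage (1956), and shows that Theorem 1 has no analogue for the class of all laws with finite variance.

## 6. Summary

A standardized sum of bounded, centered i.i.d. vectors with nonsingular covariance can be made exactly normal without knowledge of their distribution. The random perturbation needed is of the smallest possible order in $n$, up to a logarithm. As a result, main effects, interactions and the location model in DISCO analysis all have randomized similar tests that are consistent against every fixed alternative. Under the conditions of Theorems 4 and 5, these tests lose no local asymptotic power relative to the correctly calibrated DISCO ratio. For a general hypothesis, an asymptotically linear test can be made exact precisely when its influence function lies in the closed span of those of bounded unbiased estimators of zero.

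## Appendix

### A.1. Proof of Proposition 1

For each $z$, (2.1) shows that $\pi_t(z)$ is a martingale. The density of $\zeta$ is therefore $E\pi_L(z)=\pi_0(z)$, which proves (i).

For (ii), the construction commutes with orthogonal maps, so we may take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Put
$$
\mathcal E=E\|\zeta-\Lambda^{-1/2}Y_+\|^2 .
$$
Since $E\|(\Lambda^{-1/2}-I_d)Y_+\|^2\le n\|\Lambda-I_d\|_F^2$, it suffices to bound $\mathcal E$. If $n\le n_0$, then $\mathcal E=2nd\le2n_0d$, as required. Assume that $n>n_0$. Sums over $t$ run from $1$ to $L$.

*Step 1: Reduction to a covariance.* Let $P$ be the law of $Y_1$. By the martingale property, $(\zeta,Y_1,\dots,Y_t)$ has density $\pi_t$ with respect to $dz\times P^t$. Given $\zeta,Y_1,\dots,Y_{t-1}$, the law of $Y_t$ is thus
$$
\{1+a_t(\zeta)\cdot y\}\,P(dy). \tag{A.1}
$$
Write $a_{tk}$ for coordinate $k$ of $a_t$, and define
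$$
v_{tk}=Ea_{tk}(\zeta)^2,\qquad v_t=\sum_kv_{tk},\qquad v=\sum_tv_t .
$$
By (A.1), (2.2) and the definition of $\chi$,
$$
E[\zeta_kY_{tk}]=\lambda_kE[(\zeta-\mu_t)_k\,a_{tk}(\zeta)]\ge\lambda_kr_tv_{tk}.
$$
Observations after time $L$ are independent of $\zeta$, and $E\|\zeta\|^2=nd$ by (i). Hence
$$
\tfrac12\mathcal E\le nd-\sum_{t,k}\sqrt{\lambda_k}\,r_tv_{tk}. \tag{A.2}
$$
We bound $v_{tk}$ from below by the argument behind the van Trees inequality (see Gill and Levit, 1995).

*Step 2: Fisher information.* Let $\Omega_t$ be the event $\|\zeta-\mu_t\|<r_t/(2b)$. Outside this event $\|a_t(\zeta)\|=1/(2b)$, so
$$
\Pr(\Omega_t^c)\le4b^2v_t\le1. \tag{A.3}
$$
On $\Omega_t$, the derivative $\partial_ka_t(\zeta)$ is the $k$th unit vector divided by $r_t$. Almost everywhere, $\|\partial_ka_t\|\le1/r_t$ and $\partial_ka_{tk}\ge0$, because $\chi$ is the 1-Lipschitz gradient of a convex function.

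Let $J_{tk}=E\{\partial_k\log\pi_t(\zeta)\}^2$. We have
$$
\partial_k\log\pi_t(\zeta)=-\frac{\zeta_k}n+\sum_{s\le t}\frac{\partial_ka_s(\zeta)\cdot Y_s}{1+a_s(\zeta)\cdot Y_s}.
$$
By (A.1), the summands are martingale differences given $\zeta$. If $Y\sim P$ is independent of all other variables, it follows that
$$
J_{tk}=\frac1n+\sum_{s\le t}E\frac{\{\partial_ka_s(\zeta)\cdot Y\}^2}{1+a_s(\zeta)\cdot Y}.
$$

Use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, together with $Ea_s(\zeta)=0$. The contribution of $\Omega_s$ to term $s$ is at most
$$
r_s^{-2}E\frac{Y_k^2}{1+a_s(\zeta)\cdot Y}\le r_s^{-2}(\lambda_k+4b^2v_s),
$$
where $Y_k$ is coordinate $k$ of $Y$. The contribution of $\Omega_s^c$ is at most $4r_s^{-2}\Pr(\Omega_s^c)\le16b^2v_sr_s^{-2}$.

Since $\sum_{s<t}r_s^{-2}\le1/r_t-1/n$, we conclude that
$$
r_tJ_{t-1,k}\le D_{tk}+e_t, \tag{A.4}
$$
where
$$
D_{tk}=\frac{r_t}n+\lambda_k\Big(1-\frac{r_t}n\Big)\in[\tfrac12,2],\qquad
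e_t=20b^2r_t\sum_{s<t}\frac{v_s}{r_s^2}.
$$

*Step 3: The lower bound.* For fixed data, $a_{tk}\pi_{t-1}$ is locally Lipschitz, and it and its derivatives have Gaussian decay. Integration by parts and (A.3) give
$$
-E[a_{tk}(\zeta)\,\partial_k\log\pi_{t-1}(\zeta)]=E\,\partial_ka_{tk}(\zeta)\ge\frac{1-4b^2v_t}{r_t}.
$$
By the Cauchy–Schwarz inequality and (A.4),
$$
r_tv_{tk}\ge\frac{1-8b^2v_t}{D_{tk}+e_t}\ge\frac1{D_{tk}}-\ell_t,\qquad \ell_t=4e_t+16b^2v_t .
$$
Because $\sum_{t>s}r_t\le r_s^2/2$, we have
$$
\sum_t\ell_t\le56b^2v. \tag{A.5}
$$

Define the nonnegative quantities $u_{tk}=r_tv_{tk}-1/D_{tk}+\ell_t$ and $u=\sum_{t,k}u_{tk}$. Then $r_tv_{tk}\le u_{tk}+2$ and $r_t>n_0$, so
$$
v\le u/n_0+2d\log n. \tag{A.6}
$$

*Step 4: Summation.* Comparison of a monotone Riemann sum with its integral gives
$$
\sum_t\frac1{D_{tk}}\ge n\frac{\log\lambda_k}{\lambda_k-1}-2(n_0+1),
$$
where the quotient is read as one at $\lambda_k=1$. For $\lambda\in[1/2,2]$ and $x=\frac12\log\lambda$,
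$$
\sqrt\lambda\,\frac{\log\lambda}{\lambda-1}=\frac x{\sinh x}\ge1-\frac{x^2}6\ge1-(\lambda-1)^2 .
$$
Substitute $r_tv_{tk}=u_{tk}+1/D_{tk}-\ell_t$ in (A.2), and use (A.5). This yields
$$
\tfrac12\mathcal E\le n\|\Lambda-I_d\|_F^2+2\sqrt2\,d(n_0+1)+56\sqrt2\,db^2v-\frac u{\sqrt2}.
$$
Now apply (A.6). Since $n_0\ge112db^2$, the coefficient of $u$ is nonpositive. Therefore
$$
\tfrac12\mathcal E\le n\|\Lambda-I_d\|_F^2+2\sqrt2\,d(n_0+1)+112\sqrt2\,d^2b^2\log n,
$$
which proves (ii). ∎

## References

Akritas, M. G. and Arnold, S. F. (1994). Fully nonparametric hypotheses for factorial designs I. *J. Amer. Statist. Assoc.* **89** 336–343.

Anderson, M. J. and ter Braak, C. J. F. (2003). Permutation tests for multi-factorial analysis of variance. *J. Stat. Comput. Simul.* **73** 85–113.

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

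Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

Brunner, E. and Munzel, U. (2000). The nonparametric Behrens–Fisher problem: Asymptotic theory and a small-sample approximation. *Biom. J.* **42** 17–25.

Chen, Y. and Eldan, R. (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

Chung, E. and Olivares, M. (2021). Permutation test for heterogeneous treatment effects with a nuisance parameter. *J. Econometrics* **225** 148–174.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* **41** 484–507.

Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. *J. R. Stat. Soc. Ser. B* **78** 655–671.

Dobler, D., Kuhn, J.-T., Amro, L. and Sattler, P. (2026). Quasi-randomization inference for multivariate Mann–Whitney effects: Potential finite-sample validity and random missingness. arXiv:2609.07435.

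Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* Amer. Math. Soc., Providence.

Moses, L. E. (1963). Rank tests of dispersion. *Ann. Math. Statist.* **34** 973–983.

Pauly, M., Brunner, E. and Konietschke, F. (2015). Asymptotic permutation tests in general factorial designs. *J. R. Stat. Soc. Ser. B* **77** 461–473.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

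Rizzo, M. L. and Székely, G. J. (2010). DISCO analysis: A nonparametric extension of analysis of variance. *Ann. Appl. Stat.* **4** 1034–1055.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28** 756–778.

Schlag, K. H. (2008). A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley, New York.

Székely, G. J. and Rizzo, M. L. (2005). Hierarchical clustering via joint between-within distances: Extending Ward's minimum variance method. *J. Classification* **22** 151–183.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B* **86** 1–27.
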